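\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\beps}{\overline{\varepsilon}}
\newcommand{\cco}{\overline{\operatorname{co}}\,}
\DeclareMathOperator{\epi}{epi}
\DeclareMathOperator{\dom}{dom}

\title{Duality for robust sums through affine minorants}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
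Dinh, Goberna and Volle characterized zero duality gap and strong duality for
the robust sum of an infinite family of functions, together with the stable
forms of both properties. We give a short proof of their six duality theorems
under the original hypotheses. A substitution shows that the multifunctions
they introduced merely test whether one affine function is, exactly or up to
an arbitrarily small constant, a finite sum of affine minorants of the given
functions. The four theorems that assume no convexity then become instances of
a single lemma. The two convex theorems follow with the help of one separation
argument.
\end{abstract}

\noindent\textbf{Keywords} Robust sum $\cdot$ Affine minorant $\cdot$ Zero
duality gap $\cdot$ Strong duality $\cdot$ Stable duality

\smallskip
\noindent\textbf{Mathematics Subject Classifications} 90C46 $\cdot$ 49N15
$\cdot$ 46N10

\section{Introduction}

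Let $X$ be a real locally convex Hausdorff space with topological dual $X^*$,
let $(f_i)_{i\in I}$ be an infinite family of proper functions from $X$ to
$\R\cup\{+\infty\}$, and let $\cF(I)$ be the collection of non-empty finite
subsets of $I$. The \textit{robust sum} of the family is
\[
f:=\sup_{J\in\cF(I)}\sum_{i\in J}f_i ,
\]
and we suppose throughout that $f$ is proper. Each $x^*\in X^*$ gives a primal
problem and its \textit{optimistic dual},
\begin{align*}
(\mathrm{RP}_{x^*})\qquad&\inf_{x\in X}\,[f(x)-\langle x^*,x\rangle],\\
(\mathrm{RD}_{x^*})\qquad&\sup\Big\{-\sum_{i\in J}f_i^*(x_i^*):\ J\in\cF(I),\
(x_i^*)_{i\in J}\in(X^*)^J,\ \sum_{i\in J}x_i^*=x^*\Big\},
\end{align*}
where $h^*(x^*):=\sup_{x\in X}[\langle x^*,x\rangle-h(x)]$ is the conjugate of
a function $h$. For instance, if $f_i$ is the squared residual of the $i$-th
observation, then $(\mathrm{RP}_0)$ is a least squares problem with infinitely
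many data.

This model is due to Dinh, Goberna and Volle \cite{DGV}, and was developed
further in \cite{DGV2,DGLoV}. According to \cite[Theorem 4.1]{DGV}, the two
optimal values agree exactly when the $\eps$-minimizers of $f-x^*$ are given by
a certain formula involving approximate minimizers of the functions
$f_i-x_i^*$. Theorems 4.2, 5.1 and 5.2 of \cite{DGV} are the stable and strong
versions of this result, and Theorems 6.1 and 7.1 concern convex data. Our
purpose is to prove all six more simply. We keep their numbering.

In \cite{DGV}, Theorem 4.1 rests on four lemmas, obtained by estimating sums of
Fenchel--Young gaps. The estimates are made again, in both directions, for each
of Theorems 5.1 and 5.2, and once more for Theorem 7.1. The most economical
earlier argument that we know of is that of Dinh, Goberna, L\'opez and Volle
for the analogous theorem on families of perturbation functions
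\cite[Theorem 3.1]{DGLV}. They identify their multifunction with a lower level
set by two opposite estimates (Lemmas 3.2 and 3.3 there), compare level sets by
contradiction (Lemma 3.1), and return to the estimates for strong duality
(Lemma 4.1). Related characterizations for convex data were given by Bo\c{t}
and Grad \cite{BG} and by Borwein, Burachik and Yao \cite{BBY}.

We take as unknowns the affine minorants of the $f_i$, in place of the
tolerances $\eps_i$ that occur in the multifunctions. This substitution is
reversible, so it replaces the estimates in both directions
(Lemma~\ref{dict}). It remains to raise an affine minorant of $f$ until it
nearly touches $f$. This is done once, in Lemma~\ref{compare}, and yields all
four non-convex theorems. In the convex case we need neither the infimal
convolutions and biconjugates used in \cite{DGV}, nor the lemma on closures of
level sets quoted there from \cite{HMSV}.

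The ingredients are classical. Representing a function by its affine minorants
is the viewpoint of abstract convexity, where additivity of the sets of
minorants is known to govern conjugation formulas for finite sums \cite{JRW};
see also \cite{BJ}. Of the four equivalences in Lemma~\ref{dict}, the first is
the familiar description of $\epi f^*$ by $\eps$-subdifferentials (see
\cite{JLD}). The last, written in coordinates, is the counterpart for robust
sums of the level set formula \cite[(3.12)]{DGLV}. What we contribute is the
direct derivation and the common proof of the theorems.

Sections 2 and 3 express the dual pair in terms of affine minorants. Section 4
contains the two lemmas and the theorems on zero duality gap, and Section 5
applies the same lemmas to strong duality. These sections use only definitions.
Sections 6 and 7 treat convex data and rely on two textbook facts, stated in
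Section 6.

\section{Some rules for affine minorants}

We identify $(x^*,r)\in X^*\times\R$ with the continuous affine function
$a=\langle x^*,\cdot\rangle-r$, and call $x^*$ the \textit{slope} of $a$. All
affine functions below are of this kind. For $\eta\in\R$, the function $a-\eta$
is thus the pair $(x^*,r+\eta)$. If $h$ is proper, then $h^*$ does not take the
value $-\infty$ and, by the definition of the conjugate,
\begin{equation}\label{epi}
\epi h^*:=\{(x^*,r)\in X^*\times\R:h^*(x^*)\le r\}=\{a:\ a\le h\}.
\end{equation}
In particular, the affine minorants of $f$ with slope $x^*$ form the half-line
\[
\cE(x^*):=\{x^*\}\times[f^*(x^*),+\infty[\,,
\]
which is empty when $f^*(x^*)=+\infty$.

Let $D$ be the set of all $d=(J,(x_i^*)_{i\in J})$ with $J\in\cF(I)$ and
$x_i^*\in X^*$. For $d\in D$ put $s(d):=\sum_{i\in J}x_i^*$,
$c(d):=\sum_{i\in J}f_i^*(x_i^*)$, and
\[
\cA_d:=\Big\{\sum_{i\in J}a_i:\ a_i\text{ is an affine minorant of }f_i
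\text{ with slope }x_i^*,\ i\in J\Big\}.
\]
By \eqref{epi}, $\cA_d$ is a sum of half-lines, so that
\begin{equation}\label{Ad}
\cA_d=\{s(d)\}\times[c(d),+\infty[\,.
\end{equation}
Letting $d$ vary, we obtain the set
\[
\cA:=\bigcup_{d\in D}\cA_d=\bigcup_{J\in\cF(I)}\sum_{i\in J}\epi f_i^* .
\]

We call $\cC\subset X^*\times\R$ a \textit{lower set} if $a-\eta\in\cC$
whenever $a\in\cC$ and $\eta\ge0$. The sets $\cA_d$ and $\cA$ are lower sets,
and so is the epigraph of any function on $X^*$.

\section{Weak duality}

Put $\varphi(x^*):=\inf\{c(d):d\in D,\ s(d)=x^*\}$. The optimal values of
$(\mathrm{RP}_{x^*})$ and $(\mathrm{RD}_{x^*})$ are $-f^*(x^*)$ and
$-\varphi(x^*)$, respectively. By \eqref{Ad} and the definition of an infimum,
\begin{equation}\label{phi}
a\in\epi\varphi\iff a-\eta\in\cA\ \text{ for all }\eta>0.
\end{equation}

\begin{proposition}[Weak duality]\label{weak}
One has $\cA\subset\epi\varphi\subset\epi f^*$. In particular, $f^*\le\varphi$.
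\end{proposition}

\begin{proof}
The members of the lower set $\cA$ minorize $f$, because
$\sum_{i\in J}a_i\le\sum_{i\in J}f_i\le f$. Both inclusions now follow from
\eqref{phi}.
\end{proof}

\section{Zero duality gap}

\begin{definition}
Problem $(\mathrm{RP}_{x^*})$ has \textit{zero duality gap} if
$f^*(x^*)=\varphi(x^*)$. A duality property is called \textit{stable} if it
holds for every $x^*\in X^*$.
\end{definition}

In view of weak duality,
\begin{equation}\label{zero}
(\mathrm{RP}_{x^*})\text{ has zero duality gap}\iff\cE(x^*)\subset\epi\varphi .
\end{equation}

We recall the multifunctions of \cite{DGV}. For $h$ proper and $\eps\ge0$, the
relations $x^*\in\partial^\eps h(x)$ and $x\in M^\eps h(x^*)$ both mean that
$x\in\dom h$ and
\begin{equation}\label{sub}
h(x)-\eps+\langle x^*,\cdot-x\rangle\le h .
\end{equation}
Thus $M^\eps h(x^*)$ consists of the $\eps$-minimizers of $h-x^*$. For
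$\alpha\ge0$ and $J\in\cF(I)$, let
\[
T_f^\alpha(J):=\Big\{x\in\dom f:\ f(x)\le\sum_{i\in J}f_i(x)+\alpha\Big\}.
\]
For $d=(J,(x_i^*)_{i\in J})\in D$, set $B_d^\eps f(x^*):=\emptyset$ if
$s(d)\ne x^*$, and otherwise\footnote{In the arXiv version of \cite{DGV}, the
definitions of $B^\eps_d f$ and $N^\eps f$ have the misprint $M^{\eps_i}f$ for
$M^{\eps_i}f_i$. The proofs there use $M^{\eps_i}f_i$.}
\[
B_d^\eps f(x^*):=\bigcup_{\substack{\alpha\ge0,\ \eps_i\ge0\\
\alpha+\sum_{i\in J}\eps_i=\eps}}
\Big(T_f^\alpha(J)\cap\bigcap_{i\in J}M^{\eps_i}f_i(x_i^*)\Big).
\]
Finally, let
\[
N_s^\eps f(x^*):=\bigcup_{d\in D}B_d^\eps f(x^*),\qquad
N^\eps f(x^*):=\bigcap_{\eta>0}N_s^{\eps+\eta}f(x^*).
\]
All these sets, like $M^\eps f(x^*)$, are contained in $\dom f$.

\begin{lemma}\label{dict}
Fix $x^*\in X^*$. For $x\in\dom f$ and $\eps\ge0$, let $a_{x,\eps}$ be the
affine function with slope $x^*$ whose value at $x$ is $f(x)-\eps$. Then
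\begin{align*}
x\in M^\eps f(x^*)&\iff a_{x,\eps}\in\epi f^*,\\
x\in B_d^\eps f(x^*)&\iff a_{x,\eps}\in\cA_d\qquad(d\in D),\\
x\in N_s^\eps f(x^*)&\iff a_{x,\eps}\in\cA,\\
x\in N^\eps f(x^*)&\iff a_{x,\eps}\in\epi\varphi .
\end{align*}
\end{lemma}

\begin{proof}
The first line is \eqref{sub}. In the second, both sides fail unless
$s(d)=x^*$, so assume this equality. Each $f_i(x)$ is finite, since
$f_i\le f$. Hence the substitution
\[
\eps_i=f_i(x)-a_i(x)
\]
is a bijection between the real numbers $\eps_i$ and the affine functions $a_i$
with slope $x_i^*$. By \eqref{sub}, it turns the conditions $\eps_i\ge0$ and
$x\in M^{\eps_i}f_i(x_i^*)$ into $a_i\le f_i$. With
$\alpha=\eps-\sum_{i\in J}\eps_i$, it turns the condition
$f(x)\le\sum_{i\in J}f_i(x)+\alpha$, which itself forces $\alpha\ge0$, into
$f(x)-\eps\le\sum_{i\in J}a_i(x)$. So $x\in B_d^\eps f(x^*)$ means that some
member of $\cA_d$ is at least $f(x)-\eps$ at $x$. As $\cA_d$ is a lower set,
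this means that $a_{x,\eps}\in\cA_d$.

The union over $d$ gives the third line. The fourth follows from the third and
\eqref{phi}, since $a_{x,\eps+\eta}=a_{x,\eps}-\eta$.
\end{proof}

\begin{lemma}\label{compare}
Let $x^*\in X^*$, $d\in D$ and $\beps>0$, and let $(\cC,C^\eps)$ be one of the
pairs
\[
(\cA_d,\ B_d^\eps f(x^*)),\qquad(\cA,\ N_s^\eps f(x^*)),\qquad
(\epi\varphi,\ N^\eps f(x^*)).
\]
Then the following are equivalent:\\
$(a)$ $\cE(x^*)\subset\cC$;\\
$(b)$ $M^\eps f(x^*)=C^\eps$ for all $\eps\ge0$;\\
$(c)$ $M^\eps f(x^*)\subset C^\eps$ whenever $0\le\eps<\beps$.\\
For the first and third pairs, the value $\eps=0$ may be omitted from $(c)$.
\end{lemma}

\begin{proof}
$[(a)\Rightarrow(b)]$ By $(a)$ and weak duality, $\cC$ and $\epi f^*$ have the
same members with slope $x^*$. Apply Lemma~\ref{dict}.

$[(b)\Rightarrow(c)]$ This is trivial.

$[(c)\Rightarrow(a)]$ Let $b\in\cE(x^*)$. As $\cC$ is a lower set, we may raise
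$b$ by a constant and assume that $\inf_X(f-b)=0$. Choose $x$ with
$\eps:=f(x)-b(x)<\beps$. Then $b=a_{x,\eps}$, so Lemma~\ref{dict} and $(c)$
give in turn $x\in M^\eps f(x^*)$, $x\in C^\eps$ and $b\in\cC$.

If the value $0$ is omitted from $(c)$, the last sentence still applies to
$b-\eta=a_{x,\eps+\eta}$ for $0<\eta<\beps-\eps$, and gives $b-\eta\in\cC$.
Since $\cA_d$ and $\epi\varphi$ meet the line $\{x^*\}\times\R$ in closed sets,
we again get $b\in\cC$ for these two choices of $\cC$.
\end{proof}

\begin{theorem}[Zero duality gap]\label{T41}
For $x^*\in X^*$, the following are equivalent:\\
$(i)$ $(\mathrm{RP}_{x^*})$ has zero duality gap;\\
$(ii)$ $M^\eps f(x^*)=N^\eps f(x^*)$ for all $\eps\ge0$;\\
$(iii)$ for some $\beps>0$, $M^\eps f(x^*)=N^\eps f(x^*)$ whenever
$0<\eps<\beps$;\\
$(iv)$ for some $\beps>0$, $M^\eps f(x^*)\subset N^\eps f(x^*)$ whenever
$0<\eps<\beps$.
\end{theorem}

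\begin{proof}
Clearly $(ii)\Rightarrow(iii)\Rightarrow(iv)$. By \eqref{zero}, the
implications $(iv)\Rightarrow(i)\Rightarrow(ii)$ are Lemma~\ref{compare} with
$\cC=\epi\varphi$.
\end{proof}

Let $\Pi^\eps f$ and $\Pi_s^\eps f$ be the inverse multifunctions of
$N^\eps f$ and $N_s^\eps f$. Explicitly, $\Pi_s^\eps f(x)$ is the union of the
sets $\sum_{i\in J}\partial^{\eps_i}f_i(x)$ over all $J\in\cF(I)$ and
$\alpha,\eps_i\ge0$ such that $x\in T_f^\alpha(J)$ and
$\alpha+\sum_{i\in J}\eps_i=\eps$, while
\begin{equation}\label{Pi}
\Pi^\eps f(x)=\bigcap_{\eta>0}\Pi_s^{\eps+\eta}f(x).
\end{equation}

\begin{theorem}[Stable zero duality gap]\label{T42}
The following are equivalent:\\
$(i)$ $f^*=\varphi$ on $X^*$;\\
$(ii)$ $\partial^\eps f(x)=\Pi^\eps f(x)$ for all $x\in X$ and $\eps\ge0$;\\
$(iii)$ for some $\beps>0$, $\partial^\eps f(x)=\Pi^\eps f(x)$ whenever
$x\in X$ and $0<\eps<\beps$;\\
$(iv)$ for some $\beps>0$, $\partial^\eps f(x)\subset\Pi^\eps f(x)$ whenever
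$x\in X$ and $0<\eps<\beps$.
\end{theorem}

\begin{proof}
Again $(ii)\Rightarrow(iii)\Rightarrow(iv)$ is clear. Inversion preserves
inclusions between multifunctions, so Theorem~\ref{T41}, applied at every
$x^*$, gives $(iv)\Rightarrow(i)\Rightarrow(ii)$.
\end{proof}

\section{Strong duality}

\begin{definition}
Problem $(\mathrm{RP}_{x^*})$ has \textit{strong zero duality gap} if
$f^*(x^*)=\varphi(x^*)=c(d)$ for some $d\in D$ with $s(d)=x^*$.
\end{definition}

The analogue of \eqref{zero} is
\begin{equation}\label{strong}
\begin{aligned}
(\mathrm{RP}_{x^*})\text{ has strong zero duality gap}
&\iff\cE(x^*)\subset\cA_d\text{ for some }d\in D\\
&\iff\cE(x^*)\subset\cA .
\end{aligned}
\end{equation}
The forward implications follow from \eqref{Ad} and $\cA_d\subset\cA$.
Conversely, let $\cE(x^*)\subset\cA$. By weak duality it suffices to find $d$
with $s(d)=x^*$ and $c(d)\le f^*(x^*)$. If $f^*(x^*)$ is finite, take $d$ with
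$(x^*,f^*(x^*))\in\cA_d$. Otherwise take $d=(\{i\},x^*)$ for any $i\in I$.

\begin{theorem}[Strong zero duality gap]\label{T51}
For $x^*\in X^*$, the following are equivalent:\\
$(i)$ $(\mathrm{RP}_{x^*})$ has strong zero duality gap;\\
$(ii)$ for some $d\in D$, $M^\eps f(x^*)=B_d^\eps f(x^*)$ for all $\eps\ge0$;\\
$(iii)$ for some $d\in D$ and $\beps>0$, $M^\eps f(x^*)=B_d^\eps f(x^*)$
whenever $0<\eps<\beps$.
\end{theorem}

\begin{proof}
By \eqref{strong}, this is Lemma~\ref{compare} with $\cC=\cA_d$.
\end{proof}

\begin{theorem}[Stable strong zero duality gap]\label{T52}
The following are equivalent:\\
$(i)$ $(\mathrm{RP}_{x^*})$ has strong zero duality gap for every
$x^*\in X^*$;\\
$(ii)$ $\partial^\eps f(x)=\Pi_s^\eps f(x)$ for all $x\in X$ and $\eps\ge0$;\\
$(iii)$ for some $\beps>0$, $\partial^\eps f(x)=\Pi_s^\eps f(x)$ whenever
$x\in X$ and $0\le\eps\le\beps$.
\end{theorem}

\begin{proof}
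By \eqref{strong}, this is Lemma~\ref{compare} with $\cC=\cA$, applied at every
$x^*$ and written for the inverse multifunctions.
\end{proof}

\begin{example}
The value $\eps=0$ cannot be omitted from Theorem~\ref{T52}$(iii)$. Consider
the constant functions $f_i\equiv2^{-i}$, $i=1,2,\dots$ (compare
\cite[Example 6.1]{DGV}). Then $f\equiv1$, and $\cA$ consists of the constants
smaller than $1$. Hence $\partial^\eps f(x)=\Pi_s^\eps f(x)=\{0\}$ for all $x$
and all $\eps>0$, although the constant $1$ lies in $\cE(0)\setminus\cA$.
\end{example}

\section{Duality for families of closed convex functions}

Let $\Gamma(X)$ be the class of proper, convex, lower semicontinuous functions
on $X$. We give $X^*$ the weak$^*$ topology and $X^*\times\R$ the product
topology. A bar denotes closure, and $\cco$ the closed convex hull. The
continuous linear functionals on $X^*\times\R$ are
\[
L_{u,t}(x^*,r):=\langle x^*,u\rangle-tr,\qquad(u,t)\in X\times\R,
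\]
and $L_{u,1}$ is the evaluation $a\mapsto a(u)$.

We use two standard facts \cite[Chapter I]{ET}. First, every member of
$\Gamma(X)$ is the pointwise supremum of its affine minorants. Second, if a
point $b$ of a locally convex space lies outside a non-empty closed convex set
$K$, then $L(b)>\sup_KL$ for some continuous linear functional $L$. The tilting
of a separating functional in the next proof is the usual device from the proof
of the first fact.

\begin{lemma}\label{hull}
If $(f_i)_{i\in I}\subset\Gamma(X)$, then $f=\sup_{a\in\cA}a$ and
$\epi f^*=\cco\cA$.
\end{lemma}

\begin{proof}
The minorants $a_i\le f_i$ can be chosen independently, so
$\sup_{a\in\cA}a=\sup_J\sum_{i\in J}f_i=f$. In particular, $\cA\neq\emptyset$.
The set $\epi f^*=\{a:a\le f\}$ is closed and convex, and it contains $\cA$.

Now let $b\notin\cco\cA$, and choose $(u,t)$ with
$L_{u,t}(b)>\sup_{\cA}L_{u,t}$. As $\cA$ is a lower set, $t\ge0$. Evaluation at
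a point $x_0\in\dom f$ is bounded above on $\cA$ by $f(x_0)$, so adding a small
positive multiple of it to $L_{u,t}$ preserves the strict inequality. We may
therefore assume that $t>0$ and, after scaling, that $t=1$. Then
$b(u)>\sup_{a\in\cA}a(u)=f(u)$, whence $b\notin\epi f^*$.
\end{proof}

\begin{definition}
The set $\cA$ is \textit{closed convex regarding} $V\subset X^*\times\R$ if
$V\cap\cco\cA=V\cap\cA$.
\end{definition}

\begin{theorem}[Strong zero duality gap under convexity]\label{T61}
Let $(f_i)_{i\in I}\subset\Gamma(X)$ and $x^*\in X^*$. Then
$(\mathrm{RP}_{x^*})$ has strong zero duality gap if and only if $\cA$ is
closed convex regarding $\{x^*\}\times\R$.
\end{theorem}

\begin{proof}
By Lemma~\ref{hull}, $(\{x^*\}\times\R)\cap\cco\cA=\cE(x^*)$. In view of
\eqref{strong}, both conditions say that $\cE(x^*)\subset\cA$.
\end{proof}

Letting $x^*$ vary, we recover \cite[Corollary 6.1]{DGV}.

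\begin{corollary}
If $(f_i)_{i\in I}\subset\Gamma(X)$, stable strong zero duality gap holds if
and only if $\cA$ is closed and convex.
\end{corollary}

\section{Duality for non-negative convex functions and related families}

The hypothesis of this section is
\begin{equation}\label{H}
(f_i)_{i\in I}\subset\Gamma(X)\quad\text{and}\quad\cA\text{ is convex}.
\end{equation}
As observed in \cite{DGV,DGV2}, $\cA$ is convex when all the $f_i$ are
non-negative. Indeed, the zero function then minorizes every $f_i$, so the
convex sets $\sum_{i\in J}\epi f_i^*$ increase with $J$.

\begin{lemma}\label{closure}
Under \eqref{H}, $\partial^\eps f(x)=\overline{\Pi_s^\eps f(x)}$ for all
$x\in X$ and $\eps>0$.
\end{lemma}

\begin{proof}
Both sides are empty unless $x\in\dom f$, which we assume. The set
$\partial^\eps f(x)$ is closed by \eqref{sub}, and contains $\Pi_s^\eps f(x)$
by Lemma~\ref{dict} and weak duality.

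Conversely, let $x^*\in\partial^\eps f(x)$. By Lemma~\ref{hull},
$a_{x,\eps}\in\overline{\cA}$, and the open half-space
$U:=\{b:b(x)>f(x)-\eps\}$ contains some $b_0\in\cA$. For $0<t\le1$ we have
\[
(1-t)a_{x,\eps}+tb_0\in\overline{\cA}\cap U\subset\overline{\cA\cap U},
\]
and hence $a_{x,\eps}\in\overline{\cA\cap U}$. Every member of $\cA\cap U$ can
be lowered to take the value $f(x)-\eps$ at $x$, so its slope lies in
$\Pi_s^\eps f(x)$ by Lemma~\ref{dict}. Passing to slopes, we obtain
$x^*\in\overline{\Pi_s^\eps f(x)}$.
\end{proof}

\begin{theorem}[Stable zero duality gap under convexity]\label{T71}
Under \eqref{H}, the following are equivalent:\\
$(i)$ $f^*=\varphi$ on $X^*$;\\
$(ii)$ $\Pi^\eps f(x)=\overline{\Pi_s^\eps f(x)}$ for all $x\in X$ and
$\eps>0$;\\
$(iii)$ for some $\beps>0$, $\Pi^\eps f(x)=\overline{\Pi_s^\eps f(x)}$ whenever
$x\in X$ and $0<\eps<\beps$;\\
$(iv)$ for some $\delta>0$, $\partial^\eps f(x)\subset\Pi_s^{\eps\delta}f(x)$
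for all $x\in X$ and $\eps>0$.\\
Moreover, $(i)$ and $(iv)$ are equivalent without \eqref{H}.
\end{theorem}

\begin{proof}
Substituting Lemma~\ref{closure} into Theorem~\ref{T42} gives
$(i)\Rightarrow(ii)\Rightarrow(iii)\Rightarrow(i)$. The rest of the proof does
not use \eqref{H}.

$[(i)\Rightarrow(iv)]$ By Theorem~\ref{T42} and \eqref{Pi}, any $\delta>1$ will
do.

$[(iv)\Rightarrow(i)]$ Let $x^*\in X^*$, $b\in\cE(x^*)$ and $\eta>0$. The
non-negative proper function $f-b$ has an $(\eta/\delta)$-minimizer $x$. Then
$x^*\in\partial^{\eta/\delta}f(x)\subset\Pi_s^\eta f(x)$, so
$a_{x,\eta}\in\cA$ by Lemma~\ref{dict}. Lowering $a_{x,\eta}$ by the constant
$f(x)-b(x)\ge0$ gives $b-\eta\in\cA$. Thus $b\in\epi\varphi$ by \eqref{phi},
and \eqref{zero} yields $(i)$.
\end{proof}

Lemma~\ref{closure} and condition $(iv)$ with $\delta=1$ give
\cite[Corollary 7.1]{DGV}.

\begin{corollary}
Under \eqref{H}, if $\Pi_s^\eps f(x)$ is weak$^*$ closed for all $x\in X$ and
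$\eps>0$, then stable zero duality gap holds.
\end{corollary}

\end{document}
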